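# On the number of maximizations needed for solving discounted Markov decision processes

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction

This paper shows that a discounted Markov decision process with $N$ states can be solved with about $N^{3/2}$ maximizations in single states. That is the maximizing work of about $\sqrt N$ policy improvement steps. The bound does not involve the number of actions, and the horizon and the accuracy enter only through logarithms. The procedure is randomized, and only its maximizations are counted.

The set of states is $S=\{1,\dots,N\}$, with $N\ge2$. State $i$ has a finite nonempty set $K(i)$ of actions, and these sets are disjoint. Action $a$ has a reward $r_a\in[0,1]$ and transition probabilities $p_a(j)$. The discount factor is $\beta\in(0,1)$, the horizon is $H:=1/(1-\beta)$, and $v^*$ is the vector of optimal returns.

A *maximization* takes a state $i$ and a vector $v\in\mathbb R^N$. It delivers the reward and the transition probabilities of an action that attains
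$$\max_{a\in K(i)}\Big\{r_a+\beta\sum_j p_a(j)v(j)\Big\}.$$
This is the only operation in which the classical procedures search the action sets, and it is often available when those sets are too large to be listed.

Wessels and van Nunen [1] derived these procedures from one principle, which involves two choices.

- A stopping time determines how improvements are sought. In the *ordinary step* of Howard [2] and MacQueen [3], all $N$ states maximize against the same vector. With other stopping times, such as the one behind Hastings' method [4], each state has its own vector.
- A second parameter determines how much value determination is done, between improvement steps, with the actions already found.

We ask how many maximizations can be saved when both choices are left completely free. So a *procedure* knows $N$ and $\beta$, obtains all other information by maximizations, and may do any computation in between, including exact integration. The results are as follows, with $0<\varepsilon\le1$ and $L:=\ln(2NH/\varepsilon)$.

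1. An $\varepsilon$-optimal decision rule, with upper and lower bounds that certify it, can be found with an expected number of $O(N^{3/2}L^6)$ maximizations.
2. In the worst case every procedure needs $\Omega(N\min\{H,N^{1/3}\})$ maximizations. Deterministic procedures need $\Omega(N\min\{H,\sqrt{N/\ln N}\})$, and procedures made of ordinary steps need $\Omega(N\min\{H,\sqrt N\})$. These bounds hold once $N$ and $H$ exceed a constant.

For $H\le N^{1/3}$, therefore, no stopping time and no value determination saves more than a logarithmic factor over successive approximation in the worst case. For long horizons the best exponent of $N$ lies between $4/3$ and $3/2$. We do not determine it.

The best earlier general bound known to us is $N\min\{H,N\}$, up to logarithms. Successive approximation uses $O(NHL)$ maximizations, and cutting plane methods [5] use $O(N^2L)$. The method of [6] does better when each state has few possible successors, but gives $N^2$ in general. Interior point methods need about $\sqrt N$ iterations [7], but their iterations work with the explicit list of all actions. Howard's method may need exponentially many steps when $\beta$ is part of the input ([8], [9]).

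The lower bounds in [10] and [11] restrict the iterates to a linear span, so they do not cover value determination. The closest analogue of our question is Nisan's demand query model for bipartite matching [12]. The exponent $3/2$ occurs there too, through a trade-off familiar from scaling algorithms [13].

In § 1 we introduce improvement tests based on effective resistances, and prove the structural fact on which the upper bound rests. In § 2 we describe the value determination. In § 3 the two are combined into a procedure that produces upper and lower bounds. The limits for all procedures are proved in § 4, and § 5 contains some remarks.

## § 1. Policy improvement with resistances

**Notations.** We add an index $0$, and put $u(0):=0$ for all $u\in\mathbb R^N$. The unit vectors are $e_1,\dots,e_N$; further $e_0:=0$ and $b_{ij}:=e_i-e_j$. The vector of ones is $\mathbf 1$. For $a\in K(i)$ we put $q_a(0):=1-\beta$, $q_a(j):=\beta p_a(j)$ for $j\in S$, and
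$$\ell_a:=\sum_{j=0}^Nq_a(j)b_{ij},\qquad s_a(u):=\ell_a\cdot u-r_a,\qquad M_a:=\sum_{j=0}^Nq_a(j)b_{ij}b_{ij}^{\mathsf T}.$$

Thus $s_a(u)=u(i)-r_a-\beta\sum_jp_a(j)u(j)$ is the *slack* of $a$ at $u$. Note that $M_a\succeq H^{-1}e_ie_i^{\mathsf T}$ and $\operatorname{tr}M_a\le2$. We shall use the standard bound
$$s_a(u)\ge-\delta\ \text{ for all }a\quad\Longrightarrow\quad v^*\le u+\delta H\mathbf 1. \tag{1.1}$$

**Definition 1.1.** A *weighting* is a family $y$ of nonnegative numbers $y_a$ for which $M(y):=\sum_ay_aM_a$ is positive definite. Its *resistances* are
$$R_y(i,j):=b_{ij}^{\mathsf T}M(y)^{-1}b_{ij},\qquad R_a(y):=\sum_{j=0}^Nq_a(j)R_y(i,j)=\operatorname{tr}\big(M(y)^{-1}M_a\big)\quad(a\in K(i)).$$
We write $y\cdot s(u):=\sum_ay_as_a(u)$.

**Lemma 1.1.**

a) Given $u$, $y$, a state $i$ and a real number $c$, one maximization yields an action minimizing $s_a(u)-cR_a(y)$ over $K(i)$.

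b) $1/R_a(y)$ is a concave function of $y$.

**Proof.** a) Maximize against $v(j):=u(j)+cR_y(i,j)$. The maximand differs from $-s_a(u)+cR_a(y)$ by a term that does not depend on $a$.

b) $R_a$ is positive, convex and homogeneous of degree $-1$. Hence $1/R_a$ is positive, homogeneous of degree $1$ and has convex upper level sets. Such a function is concave. ∎

Throughout §§ 1–3, $A$ is the set of actions that have been found and retained. It contains a fixed decision rule $D_0$, obtained by $N$ initial maximizations. Let $v_A$ be the optimal return when only the actions in $A$ are allowed. Fix a *level* $\Lambda\le NH$, and put
$$P(A):=\{u\in\mathbb R^N\mid s_a(u)\ge0\text{ for }a\in A,\ \ \mathbf 1\cdot u\le\Lambda\}.$$
On this polytope $u\ge v_A\ge0$. The polytope shrinks as $A$ grows.

**Definition 1.2.** A weighting $y$ *fits* $A$ if it vanishes outside $A$ and $y\cdot s(u)\le3N$ for all $u\in P(A)$.

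A weighting that fits $A$ fits every larger set. An average of weightings that fit $A$ also fits $A$.

**Example 1.1.** Let $y^0$ equal $1/H$ on the actions of $D_0$ and $0$ elsewhere. On $P(A)$ we have $y^0\cdot s(u)\le\mathbf 1\cdot u/H\le N$, so $y^0$ fits $A$. Moreover $M(y^0)\succeq H^{-2}I$, so $R_a(y^0)\le2H^2$ for all $a$.

The rest of this section shows that $P(A)$ is narrow when measured by the resistances of a fitting weighting.

Call a square matrix $B$ a *flow matrix* if its off-diagonal entries are nonpositive, its row sums and column sums are nonnegative, and $B+B^{\mathsf T}$ is positive definite. Row $i$ can then be written as $\sum_{j\ne i}c_{ij}b_{ij}^{\mathsf T}$ with $c_{ij}\ge0$, where $j=0$ is included. Direct expansion gives
$$B+B^{\mathsf T}=\sum_{i,j}c_{ij}b_{ij}b_{ij}^{\mathsf T}+\operatorname{diag}(B^{\mathsf T}\mathbf 1). \tag{1.2}$$

**Lemma 1.2.** Let $B$ be an $N\times N$ flow matrix, and let $R(i,j)\ge b_{ij}^{\mathsf T}(B+B^{\mathsf T})^{-1}b_{ij}$. Let $W$ be the matrix with rows $b_{ij}^{\mathsf T}B^{-1}/R(i,j)$, $0\le j<i\le N$.

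a) Every $k\times k$ minor of $W$ is at most $16^k$ in absolute value.

b) $W=UV$, where the rows of $U$ have Euclidean length at most $1$ and the columns of $V$ have length at most $\gamma:=16e(1+\ln N)$.

**Proof.** a) The $k$ pairs and $k$ columns of the minor involve a set $I\subset S$ of at most $3k$ states. Let $\tilde B$ be the Schur complement of $B$ on $I$, so that $\tilde B^{-1}$ is the $I\times I$ block of $B^{-1}$.

Eliminating one state at a time preserves the signs of the off-diagonal entries, the row sums and the column sums. Furthermore, each $d\in\mathbb R^I$ has an extension $\tilde d$ such that $B\tilde d$ vanishes outside $I$, and then $d^{\mathsf T}\tilde Bd=\tilde d^{\mathsf T}B\tilde d$. Hence $\tilde B$ is a flow matrix. Put $Z:=\tilde B+\tilde B^{\mathsf T}$. For each of the $k$ pairs,
$$(b_{ij}\cdot d)^2=(b_{ij}\cdot\tilde d)^2\le R(i,j)\,d^{\mathsf T}Zd,$$
which means $b_{ij}^{\mathsf T}Z^{-1}b_{ij}\le R(i,j)$.

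Let $B'$ arise from $\tilde B$ by replacing the rows whose indices are the $k$ chosen columns by the $k$ vectors $b_{ij}^{\mathsf T}/R(i,j)$. The minor equals $\pm\det B'/\det\tilde B$.

Every row of $B'$ is a nonnegative combination of vectors $b_{ij}^{\mathsf T}$, and a determinant of such vectors is $0$ or $\pm1$. Expand $\det B'$ multilinearly. The absolute values of the resulting terms are distinct terms in the Cauchy–Binet expansion of
$$\det\Big(\sum_{i,j}\tilde c_{ij}b_{ij}b_{ij}^{\mathsf T}+\sum_{k\text{ pairs}}\frac{b_{ij}b_{ij}^{\mathsf T}}{R(i,j)}\Big).$$
By (1.2) the first sum is $\preceq Z$. Adding the $k$ rank one matrices to $Z$ at most doubles the determinant each time. So $|\det B'|\le2^k\det Z$.

Finally, $\tilde B$ is $Z/2$ plus a skew-symmetric matrix, so $\det\tilde B\ge\det(Z/2)\ge2^{-3k}\det Z$. This proves a).

b) We follow the argument of Matoušek, Nikolov and Talwar [14]. Consider the least possible product of the largest row length of $U$ and the largest column length of $V$, over all factorizations $W=UV$. By [15] it equals the largest sum of singular values of $D_1^{1/2}WD_2^{1/2}$, over nonnegative diagonal matrices $D_1,D_2$ of trace $1$.

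Let $\sigma_1\ge\dots\ge\sigma_N$ be these singular values. The products of $k$ distinct diagonal entries of $D_1$, and likewise of $D_2$, sum to at most $1/k!$. So a) and the Cauchy–Binet formula give $\sigma_k^{2k}\le16^{2k}/(k!)^2$. Hence $\sigma_k\le16e/k$, and the sum is at most $\gamma$. ∎

From now on
$$T:=\Big(3N\gamma\sqrt{2\ln(N+1)}\Big)^{1/2}=O\big(\sqrt N\,\ln^{3/4}N\big).$$

**Lemma 1.3.** Let $y$ fit $A$, and let $P(A)$ be nonempty. Then there is an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^N$, with norm $\|\cdot\|$ and standard Gaussian vector $g$, such that
$$|\ell_a\cdot d|\le T\,R_a(y)\,\|d\|\quad\text{for all }d\text{ and all actions }a, \tag{1.3}$$
$$\mathbb E\max_{z\in P(A)}\langle g,z\rangle\le T. \tag{1.4}$$
It is constructed from $A$, $\Lambda$ and $y$ alone.

**Proof.** Apply linear programming duality to the maximum of $y\cdot s(u)$ over $P(A)$. It gives weights $x\ge y$ on $A$ and a number $\lambda\ge0$ such that
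$$x\cdot s(u)+\lambda(\Lambda-\mathbf 1\cdot u)$$
is independent of $u$ and at most $3N$.

Let $B$ have rows $\sum_{a\in K(i)}x_a\ell_a^{\mathsf T}$. Its column sums all equal $\lambda$. By (1.2), $B+B^{\mathsf T}=M(x)+\lambda I\succeq M(y)$. So Lemma 1.2 applies with $R=R_y$.

Define $\|d\|:=|VBd|/T$, where $|\cdot|$ is the ordinary Euclidean length. This is a norm, since $W$ has rank $N$. From $W=UV$ we get $|b_{ij}\cdot d|\le TR_y(i,j)\|d\|$. Averaging over $j$ with weights $q_a(j)$ gives (1.3).

For $u\in P(A)$ the $N$ numbers $\sum_{a\in K(i)}x_as_a(u)$ are nonnegative and sum to at most $3N$. Up to a constant vector they form $Bu$. Hence $P(A)$ lies in a translate of the simplex with vertices $0$ and $3NB^{-1}e_k$, $k\in S$.

These $N+1$ vertices have norm at most $3N\gamma/T$. The usual bound for a maximum of Gaussian variables shows that the left side of (1.4) is at most $(3N\gamma/T)\sqrt{2\ln(N+1)}=T$. ∎

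## § 2. Value determination by centres

Our value determination produces a central point of $P(A)$, together with a weighting. A new action with too little slack at this point will lower a certain potential by a constant. An action with very negative slack will lower it by a constant times
$$\omega:=N/T.$$

The potential has two terms. The first combines centre of gravity methods with a logarithmic determinant, as used in [5]. The second measures a blurred copy of $P(A)$. Enlarged bodies are used in a similar way in [16], to account for cuts of a given width.

We use two published inequalities.

- A log-concave probability density gives mass at least $1/e$ to every closed half-space containing its mean (Grünbaum's inequality, in the form of [17]).
- For a compact set $P$ and a standard Gaussian vector $g$, Vitale [18] shows that
$$\ln\mathbb E\exp\max_{z\in P}\big(\langle g,z\rangle-\tfrac12\|z\|^2\big)\le\mathbb E\max_{z\in P}\langle g,z\rangle.$$

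Put $\eta:=\varepsilon/4$. We call $A$ *insufficient* if $\mathbf 1\cdot v_A<\Lambda-\eta$. In this section we fix a weighting $y$ and an inner product from Lemma 1.3, and consider insufficient sets $A$ containing the set used there. Thus (1.3) and (1.4) hold throughout.

**Definition 2.1.** For $u$ in the interior of $P(A)$ let
$$F_A(u):=\min_x\big\{x\cdot s(u)-\ln\det M(x)\big\},$$
the minimum being over weightings that vanish outside $A$. For $\theta\in\mathbb R^N$ let
$$h_{A,\theta}(u):=\max_{z\in P(A)}\exp\big(\langle\theta,z\rangle-\tfrac12\|u-z\|^2\big),\qquad G_A(\theta):=\ln\frac{\int h_{A,\theta}(u)\,du}{\int e^{-\|u\|^2/2}\,du}.$$
The *potential* is
$$\Psi(A):=\min_\theta\Big\{\ln\int_{P(A)}e^{F_A(u)-\omega\langle\theta,u\rangle}\,du+\omega G_A(\theta)\Big\}. \tag{2.1}$$

The minimum defining $F_A(u)$ is attained, because all slacks of $A$ are positive at $u$. Let $x(u)$ be the minimizer of least Euclidean length. Optimality under scaling gives
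$$x(u)\cdot s(u)=N. \tag{2.2}$$
The function $F_A$ is concave, being a minimum of affine functions. Neither $F_A$ nor $h_{A,\theta}$ increases when $A$ grows.

Completing the square gives
$$h_{A,\theta}(u)=\exp\big(-\tfrac12\operatorname{dist}(u+\theta,P(A))^2+\langle\theta,u\rangle+\tfrac12\|\theta\|^2\big).$$
So $h_{A,\theta}$ is log-concave in $u$. Substituting $u'=u+\theta$ shows that $G_A$ is smooth, and that its gradient with respect to $\langle\cdot,\cdot\rangle$ is the mean of the density proportional to $h_{A,\theta}$. By Hölder's inequality $G_A$ is convex. From the definition, Vitale's inequality and (1.4),
$$G_A(\theta)\ge\max_{z\in P(A)}\langle\theta,z\rangle,\qquad G_A(0)\le T. \tag{2.3}$$

**Lemma 2.1.** The minimum in (2.1) is attained, and $|\Psi(A)|=O(NL)$.

**Proof.** Example 1.1 gives $F_A\le N+2N\ln H$, and the volume of $P(A)$ is at most $(NH)^N$. Taking $\theta=0$ proves the upper bound.

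Put $\kappa:=\eta/(4NH)$. Consider the cube with side $\kappa$ and centre $z:=v_A+\frac{\eta}{2N}\mathbf 1$. It lies in $P(A)$, and on it every slack of $A$ is at least $\kappa$. There (2.2) gives $\operatorname{tr}M(x(u))\le2N/\kappa$, and so $F_A(u)\ge-N\ln(2/\kappa)$.

By Jensen's inequality on the cube, the expression in (2.1) is at least
$$N\ln(\kappa^2/2)+\omega\big(G_A(\theta)-\langle\theta,z\rangle\big).$$
By (2.3) the last term is nonnegative. It tends to infinity with $\|\theta\|$, since $z$ is interior to $P(A)$. Both assertions follow. ∎

**Definition 2.2.** Let $\theta$ attain the minimum in (2.1). Let $\mu$ be the probability measure on $P(A)$ with density proportional to $e^{F_A(u)-\omega\langle\theta,u\rangle}$, and let $\nu$ have density proportional to $h_{A,\theta}$. Both are log-concave, and stationarity in $\theta$ says that they have the same mean $\bar u$. The *centre* of $A$ is the pair $(\bar u,\bar y)$, where $\bar y:=\mathbb E_\mu x(u)$.

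**Lemma 2.2.** $\bar y$ is a weighting that fits $A$.

**Proof.** Let $z$ be interior to $P(A)$, and put $\varphi(u):=F_A(u)-\omega\langle\theta,u\rangle$. For $0<t<1$ the map $u\mapsto u+t(z-u)$ sends $P(A)$ into itself, with Jacobian $(1-t)^N$. A change of variables and Jensen's inequality therefore give
$$\mathbb E_\mu\big[\varphi(u+t(z-u))-\varphi(u)\big]\le-N\ln(1-t).$$

Divide by $t$ and let $t\downarrow0$. The difference quotients increase, by concavity, and are bounded below by $\varphi(z)-\sup\varphi$. Wherever $F_A$ is differentiable, its derivative in the direction $z-u$ is $x(u)\cdot(s(z)-s(u))$. Using (2.2) we obtain
$$\bar y\cdot s(z)-N-\omega\langle\theta,z-\bar u\rangle\le N.$$
In particular $\bar y$ is finite, and hence a weighting.

By (2.3) and convexity,
$$\langle\theta,z\rangle\le G_A(\theta)\le G_A(0)+\langle\theta,\bar u\rangle\le T+\langle\theta,\bar u\rangle.$$
So $\bar y\cdot s(z)\le2N+\omega T=3N$. This extends to the boundary by continuity. ∎

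**Lemma 2.3.** Let $a$ be an action such that $A':=A\cup\{a\}$ is still insufficient.

a) If $s_a(\bar u)<R_a(\bar y)/8$, then $\Psi(A')\le\Psi(A)-1/100$.

b) If $s_a(\bar u)<-2TR_a(y)$, then $\Psi(A')\le\Psi(A)-\omega/4$.

**Proof.** We keep $\theta$ fixed. Neither term in (2.1) increases, so it suffices to lower one of them.

a) By Lemma 1.1b, $\mathbb E_\mu[1/R_a(x(u))]\le1/R_a(\bar y)$. Markov's inequality gives $R_a(x(u))\ge R_a(\bar y)/4$ with probability at least $3/4$. Grünbaum's inequality gives $s_a(u)\le s_a(\bar u)$ with probability at least $1/e$. So on a set of $\mu$-measure at least $1/e-1/4>1/10$,
$$s_a(u)\le\tfrac12R_a(x(u)).$$

Let $u$ be such a point, and suppose it is interior to $P(A')$. Add the weight $t:=1/R_a(x(u))$ for action $a$ to $x(u)$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$,
$$F_{A'}(u)\le F_A(u)+ts_a(u)-\ln\big(1+tR_a(x(u))\big)\le F_A(u)+\tfrac12-\ln2.$$
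The other points of the set no longer contribute to the integral. As $e^{1/2}/2<9/10$, the integral loses at least $1/100$ of its value.

b) By (1.3) we can write $\ell_a\cdot d=\rho\langle m,d\rangle$, with $\|m\|=1$ and $0<\rho\le TR_a(y)$. Every $z\in P(A')$ has $s_a(z)\ge0$, and hence $\langle m,z-\bar u\rangle\ge2$.

Let $E$ be the half-space $\langle m,u-\bar u\rangle\le0$. For $u\in E$ and $z\in P(A')$,
$$\tfrac12\|u-z\|^2-\tfrac12\|u+2m-z\|^2=2\langle m,z-u\rangle-2\ge2.$$
Thus $h_{A',\theta}(u)\le e^{-2}h_{A',\theta}(u+2m)$ on $E$. Outside $E$ we use $h_{A',\theta}\le h_{A,\theta}$, together with $\nu(E)\ge1/e$. This gives
$$\int h_{A',\theta}\le e^{-2}\int h_{A',\theta}+(1-e^{-1})\int h_{A,\theta}.$$
Therefore $G_{A'}(\theta)\le G_A(\theta)-\ln(1+e^{-1})\le G_A(\theta)-1/4$. ∎

## § 3. Upper and lower bounds

Lemmas 2.1 and 2.3 allow $O(NL)$ additions of type a), and $O(TL)$ additions of type b). We look for the former in small samples of states, and can afford a pass through all states for the latter. Clarkson's reweighting idea [19] ensures that the samples do not overlook the same state too often.

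Call state $i$ *doubtful* at the centre $(\bar u,\bar y)$ if some $a\in K(i)$ has $s_a(\bar u)<R_a(\bar y)/8$. By Lemma 1.1a, one maximization decides this and finds such an action if there is one. Put
$$n:=\lceil128\,T\log_2(eN)\rceil.$$

**Definition 3.1.** A *cycle* starts with an insufficient set $A$ and a weighting $y$ that fits $A$. It fixes the inner product of Lemma 1.3 and gives each state priority $1$. It then repeats the following *trial* until $n$ centres have been recorded.

1. Compute the centre $(\bar u,\bar y)$ of $A$.
2. Draw $\lceil n\ln(2N)\rceil$ states independently, with probabilities proportional to their priorities. If one of them is doubtful, add the action found to $A$ and end the trial.
3. Search every state for an action with $s_a(\bar u)<-2TR_a(y)$. If one is found, add it to $A$ and end the trial.
4. Determine all doubtful states. If they carry at most a fraction $1/n$ of the total priority, record $(\bar u,\bar y)$ and double their priorities.

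The cycle is *broken off* as soon as $A$ ceases to be insufficient. Otherwise its result $(u',y')$ is the average of the $n$ recorded centres.

**Lemma 3.1.** The expected number of maximizations in a cycle is $O(NTL\ln^2N)$.

**Proof.** By Lemmas 2.1 and 2.3, there are $O(NL)$ trials that end in step 2 and $O(TL)$ that end in step 3. At most $n$ trials make a record.

In any other trial the doubtful states carry more than $1/n$ of the priority, and yet the sample misses them. Given the past, this has probability at most $1/(2N)$. Since $T$ and $n$ are $O(N)$, the expected number of such trials is $O(L)$.

Step 2 thus costs $O(NL\cdot n\ln N)$ maximizations in expectation. Steps 3 and 4 together cost at most $2N$ each time, and are reached an expected $O(TL+n)$ times. ∎

**Lemma 3.2.** If a cycle is not broken off, then $y'$ fits the final set $A$, $\mathbf 1\cdot u'\le\Lambda$, and every action of the process, found or not, satisfies
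$$s_a(u')\ge\tfrac1{32}R_a(y')-\tfrac1{64}R_a(y). \tag{3.1}$$

**Proof.** The first two assertions hold for each recorded centre, by Lemma 2.2 and because $\bar u\in P(A)$. They are preserved by averaging.

Each record multiplies the total priority by at most $1+1/n$, so the total never exceeds $eN$. Hence any given state is doubtful in at most $\log_2(eN)$ of the records $(u_t,y_t)$, $t=1,\dots,n$.

Let $a\in K(i)$, and let $J$ be the set of records in which $i$ is not doubtful. Then $|J|\ge n/2$. For $t\in J$ we have $s_a(u_t)\ge R_a(y_t)/8$. For the other $t$, step 3 guarantees $s_a(u_t)\ge-2TR_a(y)$. By the choice of $n$,
$$s_a(u')\ge\frac1{8n}\sum_{t\in J}R_a(y_t)-\frac1{64}R_a(y).$$

By Lemma 1.1b and the Cauchy–Schwarz inequality,
$$\frac1{R_a(y')}\ge\frac1n\sum_{t\in J}\frac1{R_a(y_t)}\ge\frac{|J|^2}{n\sum_{t\in J}R_a(y_t)}.$$
So $\frac1n\sum_{t\in J}R_a(y_t)\ge R_a(y')/4$, and (3.1) follows. ∎

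The negative term in (3.1) can be cancelled against the positive term of the preceding cycle.

**Lemma 3.3.** For any level $\Lambda\le NH$, at most $m:=\lceil\log_2(NH^3/\eta)\rceil$ cycles produce one of the following:

- a set $A$ with $\mathbf 1\cdot v_A\ge\Lambda-\eta$;
- a vector $\bar v\ge v^*$ with $\mathbf 1\cdot\bar v\le\Lambda+\eta$.

**Proof.** Start from $y^0$ of Example 1.1. Let cycle $k$ begin with $y^{k-1}$ and have result $(u^k,y^k)$. If at any moment $A$ is not insufficient, we have the first outcome.

Otherwise multiply (3.1) for cycle $k$ by $2^k$ and add. The sum telescopes:
$$\sum_{k=1}^m2^ks_a(u^k)\ge\tfrac1{32}\big(2^mR_a(y^m)-R_a(y^0)\big)\ge-H^2.$$
So $u:=\sum_k2^ku^k/\sum_k2^k$ satisfies $s_a(u)\ge-2^{-m}H^2$ for every action, and $\mathbf 1\cdot u\le\Lambda$. By (1.1), $\bar v:=u+2^{-m}H^3\mathbf 1$ has the required properties. ∎

**Theorem 3.1.** Let the rewards lie in $[0,1]$, and let $0<\varepsilon\le1$. There is a randomized procedure that terminates with probability one and delivers a memoryless decision rule, its return $\underline v$, and a vector $\bar v$, such that
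$$\underline v\le v^*\le\bar v\le\underline v+\varepsilon\mathbf 1.$$
Its expected number of maximizations is
$$O\big(N^{3/2}L^3\ln^{11/4}N\big)=O\big(N^{3/2}L^6\big),$$
whatever the sizes of the action sets.

**Proof.** Start with $A=D_0$ and $\bar v=H\mathbf 1$. Apply Lemma 3.3 at the level $\Lambda=\frac12\mathbf 1\cdot(v_A+\bar v)$, replacing $\bar v$ if the second outcome occurs, and repeat.

Each application reduces $\Delta:=\mathbf 1\cdot(\bar v-v_A)$ to at most $\Delta/2+\varepsilon/4$. After $O(L)$ applications we have $\Delta\le\varepsilon$. Since $v_A\le v^*\le\bar v$, an optimal decision rule within $A$ satisfies the assertion with $\underline v=v_A$. There are $O(L^2)$ cycles, and Lemma 3.1 gives the count. ∎

## § 4. Limits for all procedures

A procedure *succeeds* if it delivers a vector within $H/10$ of $v^*$ in every component. For $H\ge10$ this asks less than Theorem 3.1 provides. Ties in a maximization are broken by a fixed order on $K(i)$, which is part of the process.

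**Theorem 4.1.** There are positive constants $c$, $C$, $h_0$ such that the following holds for each integer $h\ge h_0$ and each horizon $H\ge2h$. All processes have $N$ states and rewards $0$ or $1$.

a) If $N>h^3$, a procedure with at most $cNh$ maximizations fails on some process with probability at least $1/2$.

b) If $N\ge Ch^2\ln N$, a deterministic procedure with at most $cNh$ maximizations fails on some process.

c) If $N\ge Ch^2$, a procedure whose maximizations form fewer than $h$ ordinary steps fails on some process with probability at least $1/2$.

**Proof.** The three constructions share a frame. One state is an absorbing sink with reward $0$. The others form a set $X$, and in this proof $n:=|X|=N-1$. One known state $z_0\in X$ is absorbing with reward $1$. All other rewards are $0$.

Each action in $X\setminus\{z_0\}$ stays in $X$ with probability $\alpha/\beta$, where $\alpha:=1-1/(2h)$, and otherwise goes to the sink. Given that it stays, a *link* moves to one specified state, and a *spread* moves uniformly to a specified set of $w$ states.

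A *chain* is a sequence $z_1,\dots,z_h$ in which $z_k$ has a link to $z_{k-1}$. On a chain $v^*\ge\alpha^hH\ge H/2$. In each construction at most $40h$ states will have $v^*\ge3H/10$. A successful procedure therefore yields a *list* of at most $40h$ states that contains the chain, namely the states with estimate at least $2H/5$.

In a) and c) we draw the process at random. It then suffices to consider deterministic procedures.

*Part a).* Let $\sigma$ be a uniformly random permutation of $X$, and let $w:=16h^2$. Each $i\in X\setminus\{z_0\}$ has a link to $\sigma(i)$ and all spreads. The chain is $z_k:=\sigma^{-k}(z_0)$.

Let $f(i):=\alpha^kH$, where $k\ge0$ is least with $\sigma^k(i)=z_0$, and let $f(i):=0$ if there is no such $k$. Then $\sum f\le2hH$. The vector equal to $f+H/4$ on $X$ and $0$ at the sink has nonnegative slacks. For the spreads this is the inequality $\alpha(H/(8h)+H/4)\le H/4$. So $v^*\le f+H/4$ on $X$, and at most $40h$ states reach $3H/10$.

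In a maximization at $i$, let $W$ consist of the $w$ states of $X$ with the largest $v$. Ties are broken in favour of spreads, so the link can be returned only if $\sigma(i)\in W$. We may therefore replace the maximization by a *question* $(i,W)$. If $\sigma(i)\in W$, the pair $(i,\sigma(i))$ is *disclosed*; we call this a hit. Otherwise the pairs in $\{i\}\times W$ are *excluded*. Let $Q\le cNh$ bound the number of questions.

View the pairs as cells of a matrix, and call a row or column *open* if its pair is undisclosed. Questions about other rows are ignored. The *head* is the first of $z_0,z_1,\dots$ whose column is open.

After each question we make free disclosures, one at a time. We disclose the pair of any open row or column with more than $n/20$ exclusions, except that the head column is allowed $n/10$. We stop the experiment if $n/4$ pairs have been disclosed.

For large $h$ every open row or column has at most $n/10+w\le n/8$ exclusions. As long as at most $n/2$ pairs are disclosed, this implies
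$$\mathbb P\big(\sigma(i)=j\mid\text{information so far}\big)\le4/n\qquad\text{for open }i,j. \tag{4.1}$$
Indeed, $\sigma$ is uniform among the permutations consistent with the information. From each one with $\sigma(i)=j$ we obtain at least $n/4-1$ others by exchanging the images of $i$ and another open row. No permutation is obtained twice.

Let $D$ be the number of disclosures. The expected number of hits is at most $4Qw/n$, and there are at most $40Qw/n$ free disclosures. So $\mathbb ED=O(ch^3)=O(cn)$.

We now count the disclosures among the chain pairs $(z_k,z_{k-1})$, $k\le h$.

- Disclosures in the head column come from hits, from free disclosures of rows, and from free disclosures of that column. By (4.1) the first two kinds have expected number at most $4(Q+\mathbb ED)/n$. The third kind takes at least $n/20-1$ questions after the column becomes the head. The expected total is $O(ch)$.
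- After a disclosure in another column $j$, follow the disclosed pairs forward from $j$. This leads either around a cycle avoiding $z_0$, or to an open row $i'$. The new pair can be a chain pair only if $i'$ would appear in $h$ further disclosures of the head column. By (4.1) this has probability at most $4h/n$. The expected total is at most $4h\,\mathbb ED/n=O(ch)$.

The cycle of $\sigma$ through $z_0$ is longer than $h$ with probability $1-h/n$. So, with probability $1-O(c)-h/n$, the experiment is not stopped and ends with a head $z_k$, $k<h$. The list then contains $z_{k+1}$ with conditional probability at most $160h/n$. For small $c$ and large $h$ this proves a).

*Part b).* Let $b:=\lceil2\ln N\rceil$ and $w:=8hb$. For large $C$ we have $hw\le n/10$. Divide the maximizations into $h$ rounds of at most $n/10$ each. We build the process as the procedure runs, and during round $k$ only $z_0,\dots,z_{k-1}$ are fixed.

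At a maximization in $i\in X\setminus\{z_0\}$, let $W$ consist of the $w$ states of $X\setminus\{z_0,\dots,z_{k-1}\}$ with the largest $v$. Add the spread on $W$ to $K(i)$. Answer with the best action now in $K(i)$, preferring older actions.

After round $k$, choose $z_k$ uniformly among the states $i\in X$ that satisfy four conditions:

- $i$ is not among $z_0,\dots,z_{k-1}$;
- no maximization of round $k$ took place in $i$;
- no maximization in $i$ had $z_{k-1}\in W$;
- $i$ belonged to $W$ in at most $n/10$ maximizations.

Each condition removes at most $n/10$ states. For the third this follows from the fourth condition for $z_{k-1}$, which belongs to no later set $W$. For the fourth it follows from $hw\le n/10$. So at least $n/2$ states are eligible.

Give $z_k$ its link to $z_{k-1}$. At the end, give each state without actions a spread that avoids the chain. No new spread beats an earlier answer, by the choice of $W$. No link does so either, by the third condition. So all answers are correct for the final process.

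Given the past, each later $z_k$ falls in a given set $W$ with probability at most $2w/n$. Hence $W$ contains $b$ or more chain states with probability at most $(2hw/n)^b\le5^{-b}$. There are at most $N^2$ sets $W$. Also $z_h$ is chosen after the list is determined, and lies in it with probability at most $80h/n$.

So for some choice of the chain, every spread contains fewer than $b$ chain states and the list misses $z_h$. The largest return $M$ outside $z_0,\dots,z_h$ then satisfies $M\le\alpha(H/(8h)+M)$, so $M\le H/4$. The process is thus of the required kind, and the procedure fails on it.

*Part c).* Let $z_1,\dots,z_h$ be uniformly random distinct states of $X\setminus\{z_0\}$. Call the remaining states of $X\setminus\{z_0\}$ *plain*. In addition to the chain links, every state of $X\setminus\{z_0\}$ has a link to every plain state. Plain states have return $0$.

In a step with vector $v$, order $X$ by decreasing $v$, breaking ties by the numbers of the states. Each state returns its link with the earliest target.

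Consider an auxiliary run. In step $t$, let $j_t$ be the first state of $X\setminus\{z_0,\dots,z_{t-1}\}$ in this order, and answer as though $j_t$ were plain. Then every state of $X\setminus\{z_0\}$ returns a link to $j_t$, except that $z_1,\dots,z_t$ may return their chain links.

The first $t$ answers depend only on $z_1,\dots,z_t$. Hence $j_t$ lies on the chain with probability at most $h/(n-h)$. Likewise, the list contains $z_h$ with probability at most $40h/(n-h)$.

If all $j_t$ are plain, the auxiliary run is the true run. So the probability of success is at most $(h^2+40h)/(n-h)<1/2$. ∎

## § 5. Extensions and remarks

Finiteness of the action sets is used in §§ 1–3 only to ensure that the maxima are attained. Theorem 3.1 therefore holds with the same proof for compact sets of rewards and transition probabilities. In either case the procedure retains only $O(NL^3)$ actions.

Theorem 4.1 applies to the procedures of [1], when their improvement operators are evaluated by maximizations. It also covers stopping times that are mixed or chosen adaptively, and any amount of value determination. By Markov's inequality its bounds for randomized procedures carry over, up to a constant, to the expected number of maximizations of a procedure that always succeeds.

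Parts b) and c) show what is needed to lower the exponent $3/2$. A better procedure has to be randomized, and it has to let different states maximize against different vectors. Ours does both, but it uses chance only to select the states that are examined. Whether random perturbation of the vectors can close the gap with $4/3$ remains open.

Finally, the centres of § 2 are defined by convex optimization and log-concave integration, which we have taken to be exact. The theorems concern the number of times that the action sets must be consulted. We make no claim about the total computing time.
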